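\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb, mathrsfs, cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sing}{sing}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Exact penalty functions and global saddle points of augmented Lagrangians for the harmonic map problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the minimization of the Dirichlet energy over maps from a smooth bounded domain in $\R^n$, $n \ge 2$, into a
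smooth closed submanifold $N \subset \R^m$, with smooth boundary values. Whenever this nonconvex problem is feasible, the
Lorentz $L^{3,1}$-norm of the distance to $N$ is shown to be a globally exact penalty term, even if minimizers are
singular, degenerate or not unique. If the singular set of some minimizer has positive $(n-3)$-dimensional measure, a
rearrangement invariant norm is exact only if it dominates the $L^{3,1}$-norm. The $L^1$-norm is exact if and only if
all minimizers are smooth. For $n \le 3$ this decides exactness for every rearrangement invariant norm. We also prove
that the quadratic $L^2$ augmented Lagrangian of the standard splitting has a global saddle point if and only if the
minimizer is unique, smooth and nondegenerate. The main tool is a weak $L^{3/2}$ bound on approximate multipliers,
uniform over a class of convex penalties, which is obtained by an entropy argument.
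\end{abstract}

\section{Introduction}

General criteria for the global exactness of penalty functions and for the existence of global saddle points of augmented
Lagrangians are hard to apply to nonconvex problems in function spaces. They involve the Palais-Smale condition,
nonlocal error bounds, or properties of the optimal value function \cite{Zaslavski,ShapiroSun}. Dolgopolik
\cite{Dolgopolik} showed that for Levitin-Polyak well-posed problems, under mild further conditions, both questions reduce
to local ones at the global minimizers. He was motivated in part by variational problems and computational mechanics.
For such problems, however, the local questions are themselves difficult. Pointwise constraints need not satisfy any
error bound in the energy norm, and minimizers may have singularities.

In this article we address both questions for a basic variational problem with a nonconvex pointwise constraint:
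minimize $\frac12 \int_\Omega |\nabla u|^2$ subject to $u(x) \in N$ and $u|_{\partial \Omega} = g$. Here $N$ is a closed
submanifold of $\R^m$, $\Omega \subset \R^n$ is bounded, all data are smooth, and the feasible set is nonempty. Solutions
are called minimizing harmonic maps. For $N = S^2$ this is the one-constant model of nematic liquid crystals, and
singularities represent defects. Penalty and multiplier methods have long been used for this and similar problems
\cite{ChenStruwe,FortinGlowinski,GlowinskiLeTallec,HuTaiWinther}. We prove the following.
\begin{enumerate}
\item The $L^{3,1}$-norm of $\dist(u, N)$ is always a globally exact penalty term, and hence so is the $L^p$-norm for
$p > 3$. The exponent does not depend on $n$ or $N$. The $L^1$-norm is exact if and only if all minimizers are smooth
(Theorem~\ref{thrm:Exact}).
\item If the singular set of some minimizer has positive $(n-3)$-dimensional measure, then the exact rearrangement
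invariant norms are precisely those that dominate the $L^{3,1}$-norm (Theorem~\ref{thrm:Sharp}).
\item The quadratic $L^2$ augmented Lagrangian for the splitting $u = v$, $v(x) \in N$, has a global saddle point if and
only if the minimizer is unique, smooth and nondegenerate (Theorem~\ref{thrm:Saddle}). Under the assumption of item~2, its
duality gap at a large penalty parameter $c$ is of exact order $c^{-1/2}$, even for the best multiplier
(Theorem~\ref{thrm:Gap}).
\end{enumerate}

For \textit{convex} problems, exactness of an $L^p$ penalty is governed by the integrability of a Lagrange multiplier; see
\cite{TranEtAl} for obstacle problems and \cite{Dolgopolik_OC} for state constraints. In our problem the multiplier at a
minimizer $u_*$ is $\Delta u_*$. It belongs to weak $L^{3/2}$, the dual of $L^{3,1}$, by a theorem of Naber and Valtorta
\cite{NaberValtorta}. This explains the exponent, but in the absence of convexity and second order conditions it does not
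give exactness. We are not aware of earlier exactness results for harmonic maps.

Our proof instead estimates the minimizers of smooth penalized problems. For Ginzburg-Landau type penalties such
estimates are well developed away from the singular set \cite{ChenStruwe,ContrerasLamyRodiac,ContrerasLamy}. The closest
result is due to Fu, Wang and Wang \cite{FuWangWang}. For $n = 3$ and the Landau-de Gennes potential they proved a weak
$L^3$ gradient bound and the sharp decay rate of the penalty energy (see also \cite{CanevariFuWang}). We need a bound that
holds in every dimension, controls the multiplier, and is uniform in the \textit{shape} of the penalty, because the
penalty will be adapted to each competing map. To get it we count bad points by differentiating an entropy along the heat
flow (Lemma~\ref{lem:Counting}). This short argument replaces the discrete Reifenberg theorem and the covering procedure
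of \cite{NaberValtorta}, and may be of independent interest.

Section~\ref{sect:Prelim} fixes the setting and recalls the facts on harmonic maps that we use.
Section~\ref{sect:Estimates} contains the uniform estimate. Exact penalty functions are treated in
Section~\ref{sect:Exact}, and the augmented Lagrangian in Section~\ref{sect:Saddle}.

\section{Preliminaries}
\label{sect:Prelim}

Let $\Omega \subset \R^n$, $n \ge 2$, be a bounded domain with smooth boundary, $N \subset \R^m$ be a smooth compact
submanifold without boundary, and $g \colon \partial \Omega \to N$ be smooth. Put
$X = \{ u \in H^1(\Omega; \R^m) \mid u|_{\partial \Omega} = g \}$ and consider the problem
\[
  \min \: f(u) = \frac12 \int_\Omega |\nabla u|^2 \quad \text{subject to} \quad u(x) \in N \text{ a.e.}, \quad u \in X.
  \eqno{(\mathcal{P})}
\]
Its feasible set $M$ is assumed to be nonempty, and its optimal value is denoted by $f_*$. These assumptions are in force
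in all statements below. We write $B_r(x)$ for open balls, $\Omega_r(x) = \Omega \cap B_r(x)$, and $|S|$ for the Lebesgue
measure of $S$. By $\osc(u; x, r)$ we denote the mean of $|u - \bar{u}|^2$ over $B_r(x)$, where $\bar{u}$ is the mean
of $u$ over this ball.

Let $Z$ be a rearrangement invariant (r.i.) Banach function space on $\Omega$ \cite{BennettSharpley}. Every such space is
continuously embedded in $L^1$. Examples are $L^p$, $1 \le p \le \infty$, and the Lorentz space $L^{3,1}$ with the norm
\[
  \| \phi \|_{3,1} = \int_0^\infty |\{ |\phi| > t \}|^{1/3} \, dt.
\]
One has $L^p \hookrightarrow L^{3,1}$ if and only if $p > 3$. \textit{The $Z$-penalty function} is
\[
  F_c(u) = f(u) + c \| d_u \|_Z, \qquad d_u(x) = \min\{ \dist(u(x), N), 1 \}.
\]
All our results remain true, with the same proofs, if the truncation at $1$ is omitted.

\begin{definition}
The function $F_c$ is \textit{globally exact}, if for all large $c$ its global minimizers on $X$ coincide with
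$\argmin(\mathcal{P})$. It is \textit{locally exact} at $u_* \in \argmin(\mathcal{P})$, if $u_*$ is a local minimizer of
$F_c$ on $X$ for some $c$.
\end{definition}

Global exactness is equivalent to the inequality $F_c \ge f_*$ on $X$ for some $c$ \cite[Proposition~1]{Dolgopolik}. The
next lemma shows that $(\mathcal{P})$ has solutions and is Levitin-Polyak well-posed with respect to $\| d_u \|_Z$ in the
sense of \cite{Dolgopolik}.

\begin{lemma} \label{lem:WellPosed}
If $u_j \in X$, $\limsup f(u_j) \le f_*$, and $d_{u_j} \to 0$ in measure, then a subsequence converges in $H^1$ to an
element of $\argmin(\mathcal{P})$.
\end{lemma}

\begin{proof}
A subsequence converges weakly in $H^1$ and a.e. to some $u_* \in M$. Then
$f_* \le f(u_*) \le \liminf f(u_j) \le \limsup f(u_j) \le f_*$. So $u_*$ is optimal, and convergence of the energies makes
the convergence strong.
\end{proof}

\begin{remark}
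The usual test for local exactness \cite[Proposition~2]{Dolgopolik} requires an error bound
$\| d_u \|_Z \ge a \dist_{H^1}(u, M)^\alpha$ near $u_*$. It fails here for all $Z$ and $\alpha$. Indeed, let $w \ne 0$ be a
small smooth field normal to $N$ along $u_*$, supported in a ball where $u_*$ is smooth. For
$u_j = u_* + j^{-1} \sin(j x_1) w$ one has $d_{u_j} \to 0$ uniformly, but the normal part of $\nabla u_j$ does not tend to
zero in $L^2$.
\end{remark}

Let $A$ be the second fundamental form of $N$, with the sign for which geodesics satisfy $y'' = A_y(y', y')$. Let
$\sing u$ be the set of points of $\overline{\Omega}$ near which $u$ is not smooth. We use the following classical
properties of any $u_* \in \argmin(\mathcal{P})$ \cite{SchoenUhlenbeck,SchoenUhlenbeck_Bd,Simon}.
\begin{itemize}
\item[(R1)] $\Delta u_* = \sum_i A_{u_*}(\partial_i u_*, \partial_i u_*)$ in the sense of distributions. In particular,
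$\Delta u_*$ is integrable and normal to $N$. If $u_*$ is continuous in $\Omega$ or $n = 2$, then $u_*$ is smooth.
\item[(R2)] $\sing u_*$ is a compact subset of $\Omega$.
\item[(R3)] The quantity $r^{2-n} \int_{B_r(x)} |\nabla u_*|^2$ is nondecreasing in $r$ while $B_r(x) \subset \Omega$. For
any $\Lambda$ there is $\sigma > 0$ such that $x \notin \sing u_*$, if for some such $r$ this quantity is at most $\Lambda$
and $\osc(u_*; x, r) \le \sigma$.
\end{itemize}

\section{Uniform estimates for penalized problems}
\label{sect:Estimates}

Put $D(y) = \dist(y, N)$ and fix $\delta \in (0, 1/5)$ such that $\{ D < 5 \delta \}$ is a tubular neighbourhood of $N$. It
has smooth local coordinates $(y', y'')$ in which $D = |y''|$. Hence the Hessian of $D$ is bounded below on
$\{ 0 < D \le 3 \delta \}$. Fix a smooth function $\zeta$ with $0 \le \zeta' \le 1$ such that $\zeta(t) = t$ for
$t \le 3 \delta$ and $\zeta$ is constant for $t \ge 4 \delta$. Put $\rho = \zeta \circ D$, so that $\rho(u) \le d_u$.

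Let $\mathscr{H}$ be the class of smooth convex functions $h$ on $[0, \infty)$ that are a positive multiple of $t^2$ near
zero and are affine on $[\delta, \infty)$. It is closed under multiplication by positive numbers. For $h \in \mathscr{H}$
define
\[
  W = h \circ \rho, \quad f_h(u) = f(u) + \int_\Omega W(u), \quad f_*(h) = \min_X f_h, \quad
  \ell(h) = \int_0^\delta \frac{dt}{\sqrt{h'(t)}}.
\]
Small values of $\ell(h)$ correspond to strong penalization. The function $W$ is smooth and satisfies
\begin{equation} \label{eq:W}
  |\nabla W| \le h'(\rho) \text{ on } \R^m, \qquad \delta h'(\delta) \le W \le 4 \delta h'(\delta) \text{ on }
  \{ D \ge 2 \delta \}.
\end{equation}
In this section $u$ denotes any global minimizer of $f_h$ on $X$. It solves $\Delta u = \nabla W(u)$, is smooth on
$\overline{\Omega}$, and satisfies $f_h(u) \le f_*$. Put
\[
  e = \frac12 |\nabla u|^2 + W(u), \quad \theta(x, r) = r^{2-n} \int_{\Omega_r(x)} e, \quad
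  q = |\nabla u|^2 + h'(\rho(u)).
\]
Constants may depend on $\Omega$, $N$, $g$, $\delta$ and $\zeta$, but \textit{never on $h$ or $u$}. The next three lemmas
adapt standard arguments. We give the proofs, since their independence of $h$ is essential.

\begin{lemma} \label{lem:Monotone}
If $B_r(x) \subset \Omega$ and $0 < s < r$, then
\begin{equation} \label{eq:Monotone}
  \theta(x, r) - \theta(x, s) \ge \int_{B_r(x) \setminus B_s(x)} \frac{|\nabla u(z) (z - x)|^2}{|z - x|^n} \, dz.
\end{equation}
Moreover, there is $r_0 > 0$ such that
\begin{equation} \label{eq:MonotoneBd}
  \theta(x, s) \le C \big( \theta(x, 4 r) + r \big) \quad \forall x \in \overline{\Omega}, \ 0 < s \le r \le r_0.
\end{equation}
In particular, $\theta \le \Lambda$ on $\overline{\Omega} \times (0, \infty)$ for some constant $\Lambda$.
\end{lemma}

\begin{proof}
The tensor $T_{ij} = e \delta_{ij} - \partial_i u \cdot \partial_j u$ is divergence free and has trace $(n-2) e + 2 W(u)$.
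Let $\nu$ be the outer normal to $\partial \Omega$. The divergence theorem for the field $T(z)(z - x)$ gives, for a.e. $t$,
\begin{multline} \label{eq:Pohozaev}
  \partial_t \theta(x, t) = t^{-n} \int_{\Omega \cap \partial B_t(x)} |\nabla u(z) (z - x)|^2
  + 2 t^{1-n} \int_{\Omega_t(x)} W(u) \\ - t^{1-n} \int_{\partial \Omega \cap B_t(x)} (z - x) \cdot T \nu.
\end{multline}
This implies \eqref{eq:Monotone}.

Now let $x \in \partial \Omega$ and let $t$ be small. Since $W(u) = 0$ on $\partial \Omega$, for a vector $\xi$ with
tangential part $\xi'$ one has there
\[
  \xi \cdot T \nu = \tfrac12 (\xi \cdot \nu) \big( |\nabla g|^2 - |\partial_\nu u|^2 \big)
  - \partial_{\xi'} g \cdot \partial_\nu u.
\]
Apply the divergence theorem to $T \xi$, where $\xi$ is a smooth extension of $\nu$ multiplied by a cut-off function for
$B_t(x) \subset B_{2t}(x)$. This yields
\[
  \int_{\partial \Omega \cap B_t(x)} |\partial_\nu u|^2 \le C \big( t^{n-3} \theta(x, 2t) + t^{n-1} \big).
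\]
On $\partial \Omega \cap B_t(x)$ one has $|(z - x) \cdot \nu| \le C t^2$, and therefore
$|(z - x) \cdot T \nu| \le C (t^{3/2} |\partial_\nu u|^2 + t^{1/2})$. By \eqref{eq:Pohozaev},
$\partial_t \theta(x, t) \ge - C (t^{-1/2} \theta(x, 2t) + t^{1/2})$. Integrate this over $[s, r/2]$, and use
$\theta(x, s) \le 2^{n-2} \theta(x, r)$ for $s \in [r/2, r]$. We get
\[
  \sup_{s \le r} \theta(x, s) \le C \theta(x, r) + C r^{1/2} \sup_{s \le r} \theta(x, s) + C r.
\]
The supremum is finite, since $u$ is smooth. So $\theta(x, s) \le C (\theta(x, r) + r)$ for $s \le r$ and small $r$.

Finally, let $x \in \overline{\Omega}$ and $t = \dist(x, \partial \Omega)$. If $t \ge r$, then \eqref{eq:MonotoneBd} follows
from \eqref{eq:Monotone}. Otherwise take a nearest point $x' \in \partial \Omega$ and put $s' = \max\{ s, t \}$. Then
\[
  \theta(x, s) \le \theta(x, s') \le C \theta(x', 2 s') \le C (\theta(x', 2r) + r) \le C (\theta(x, 4r) + r).
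\]
The last claim follows by taking $r = r_0$ and using $\int_\Omega e \le f_*$.
\end{proof}

The following small energy estimate is of the type introduced in \cite{ChenStruwe}. Note that it also bounds the
approximate multiplier $h'(\rho(u))$.

\begin{lemma} \label{lem:SmallEnergy}
There are $\varepsilon_0, r_1 > 0$ such that $q(x) \le C r^{-2}$ whenever $x \in \overline{\Omega}$, $r \le r_1$ and
$\theta(x, r) \le \varepsilon_0$.
\end{lemma}

\begin{proof}
\textbf{Part 1.} We first show that for $x \in \overline{\Omega}$ and small $R$,
\begin{equation} \label{eq:MultBound}
  |\nabla u| \le 2 / R \text{ on } \Omega_R(x) \quad \Longrightarrow \quad h'(\rho(u(x))) \le C R^{-2}.
\end{equation}
For a small constant $\kappa > 0$ one has $|u - u(x)| \le \delta / 2$ on $\Omega_{\kappa R}(x)$. If
$D(u(x)) \ge 5 \delta / 2$, then $W(u) \ge \delta h'(\delta)$ on this set by \eqref{eq:W}. Hence
$h'(\delta) R^2 \le C \theta(x, \kappa R) \le C \Lambda$, as required. The case $D(u(x)) = 0$ is trivial.

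Let $0 < D(u(x)) < 5 \delta / 2$, so that $D(u) \le 3 \delta$ on $\Omega_{\kappa R}(x)$. The function
$D(u(z)) - 3 \delta |z - x|^2 / (\kappa R)^2$ is positive at $x$ and nonpositive on the boundary of
$\Omega_{\kappa R}(x)$. So it attains its maximum at an interior point $z_1$, and $D(u(z_1)) \ge D(u(x))$. At $z_1$ we have
\[
  \frac{6 n \delta}{(\kappa R)^2} \ge \Delta (D \circ u)
  = \nabla D \cdot \Delta u + \sum_i \nabla^2 D (\partial_i u, \partial_i u) \ge h'(D(u)) - C |\nabla u|^2.
\]
Since $h'$ is nondecreasing, \eqref{eq:MultBound} follows.

\textbf{Part 2.} Put $R = r / 5$. By \eqref{eq:MonotoneBd},
\begin{equation} \label{eq:Morrey}
  \theta(z, s) \le C (\varepsilon_0 + r_1) \quad \forall z \in \overline{\Omega_R(x)}, \ s \le R.
\end{equation}
Let $z_0$ maximize $(R - |z - x|) |\nabla u(z)|$ over $\overline{\Omega_R(x)}$ and put $L = |\nabla u(z_0)|$. Suppose that
the maximum exceeds $2$. Then $1 / L < R / 2$ and $|\nabla u| \le 2 L$ on $\Omega_{1/L}(z_0)$. By \eqref{eq:W} and
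\eqref{eq:MultBound}, $|\Delta u| \le C L^2$ on $\Omega_{1/(2L)}(z_0)$. The interior and boundary $C^{1,1/2}$ estimates for
the Poisson equation, applied at the scale $1 / L$, give
\[
  |\nabla u(z) - \nabla u(z_0)| \le C L^{3/2} |z - z_0|^{1/2} \quad \forall z \in \Omega_{1/(4L)}(z_0).
\]
Thus $|\nabla u| \ge L / 2$ on $\Omega_{\kappa' / L}(z_0)$ for a constant $\kappa' \in (0, 1/4)$, and
$\theta(z_0, \kappa' / L)$ is bounded below by a positive constant. This contradicts \eqref{eq:Morrey} if $\varepsilon_0$
and $r_1$ are small. Therefore $|\nabla u| \le 4 / R$ on $\Omega_{R/2}(x)$, and \eqref{eq:MultBound} completes the proof.
\end{proof}

The next lemma uses minimality. It says that near a point of energy concentration $u$ cannot be almost constant in $n - 2$
directions. The comparison map is built as in Luckhaus' lemma \cite{Luckhaus,Simon}; see \cite{ContrerasLamy} for a version
with a fixed potential.

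\begin{lemma} \label{lem:NoSymmetry}
Let $n \ge 3$. There are $\eta, \gamma \in (0, 1)$ such that if $B_r(x) \subset \Omega$ and
$\theta(x, \gamma r) > \varepsilon_0$, then for all orthonormal $v_1, \dots, v_{n-2} \in \R^n$ one has
\[
  \sum_{i=1}^{n-2} \int_{B_r(x)} |\partial_{v_i} u|^2 \ge \eta r^{n-2}.
\]
\end{lemma}

\begin{proof}
\textbf{Part 1.} We claim that there are $\sigma, s \in (0, 1)$ such that
\begin{equation} \label{eq:OscToEnergy}
  B_r(x) \subset \Omega, \quad \osc(u; x, r) \le \sigma \quad \Longrightarrow \quad \theta(x, s r) \le \varepsilon_0.
\end{equation}
Rescale $B_r(x)$ to $B_1 = B_1(0)$. This replaces $h$ by $r^2 h \in \mathscr{H}$ and gives $\int_{B_1} e \le \Lambda$. By
Chebyshev's inequality $u$ takes a value $y_0$ with $W(y_0) \le C$ and $\int_{B_1} |u - y_0|^2 \le C \sigma$.

For a constant $\delta_1 \in (0, \delta / 2)$ there is a Lipschitz map $\Psi(y, t)$, defined for $|y - y_0| \le \delta_1$
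and $t \in [0, 1]$, such that $\Psi(y, 0) = y$, $\Psi(y, 1) = y_0$, and
\[
  |\partial_y \Psi| \le C, \quad |\partial_t \Psi| \le C |y - y_0|, \quad W(\Psi(y, t)) \le 4 (W(y) + W(y_0)).
\]
Indeed, if $D(y_0) \ge 5 \delta / 2$, take the segment from $y$ to $y_0$ and use \eqref{eq:W}. Otherwise take the segment
in one of finitely many charts $(y', y'')$. Along it $D \le \max\{ D(y), D(y_0) \}$, and $W$ is a nondecreasing function
of $D$.

Fix $s < 1 / (4 \sqrt{n})$ and $\alpha = s / j$ with $j \in \mathbb{N}$. For $a \in [-s, s]^n$ the cube
$P = a + [-3s, 3s]^n$ satisfies $B_s(0) \subset P \subset B_1$. Divide $\partial P$ into cubes of side $\alpha$, and let
$\Sigma_k$ be the union of their $k$-dimensional faces. There are at most $C j^{n-1}$ faces. Averaging over $a$, we can
choose $a$ so that for $k = 1, \dots, n - 1$
\[
  \int_{\Sigma_k} (e + W(y_0)) \le C_s \alpha^{k+1-n}, \qquad \int_{\Sigma_1} |u - y_0|^2 \le C_s \alpha^{2-n} \sigma.
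\]
Here $C_s$ may depend on $s$, but not on $\alpha$ or $\sigma$. On each edge,
$\sup |u - y_0|^2 \le \alpha^{-1} \| u - y_0 \|_2^2 + 2 \| u - y_0 \|_2 \| \nabla u \|_2$. Hence $|u - y_0| \le \delta_1$ on
$\Sigma_1$, if $\sigma$ is small in terms of $s$ and $\alpha$.

We define a map $w$ on $\partial P \times [0, \alpha]$ with $w(\cdot, 0) = u$ and $w(\cdot, \alpha) = y_0$. Let $E_k$ denote
its energy on $\Sigma_k \times [0, \alpha]$, including the term $W(w)$. On $\Sigma_1 \times [0, \alpha]$ put
$w(z, t) = \Psi(u(z), t / \alpha)$. Then $E_1 \le C_s \alpha^{2-n} (\alpha + \sigma / \alpha)$. For $k \ge 2$, the product of
a $k$-face with $[0, \alpha]$ is a cube of dimension $k + 1 \ge 3$ on whose boundary $w$ is already defined. Extend $w$ to
be constant along the rays from its centre. In dimension at least three, both terms of the energy of this extension are at
most $C \alpha$ times the corresponding boundary integrals. So
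\[
  E_k \le C \alpha \Big( E_{k-1} + \int_{\Sigma_k} (e + W(y_0)) \Big),
\]
and by induction $E_k \le C_s \alpha^{k+1-n} (\alpha + \sigma / \alpha)$.

Transfer $w$ by the radial bi-Lipschitz map to the layer of width $\alpha$ inside $\partial P$, and extend it by $y_0$ to the
rest of $P$. The result is an $H^1$ map equal to $u$ on $\partial P$. By the minimality of $u$,
\[
  \theta(0, s) \le s^{2-n} \int_P e \le C s^2 + C_s (\alpha + \sigma / \alpha).
\]
Choosing $s$, then $\alpha$, and then $\sigma$ small enough proves \eqref{eq:OscToEnergy}.

\textbf{Part 2.} Suppose that the lemma fails for $\eta = \gamma = 1 / j$ and all $j \ge 2$. Rescale the corresponding balls
to $B_1$, rotate them, and subtract the mean values. We obtain maps $u_j$ that are bounded in $H^1(B_1)$, with
$\partial_i u_j \to 0$ in $L^2$ for $i \ge 3$. A subsequence converges in $L^2$ to an $H^1$ map $u_\infty$ that depends
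on two variables only. For such a map $t^{2-n} \int_{B_t(0)} |\nabla u_\infty|^2 \to 0$ as $t \to 0$. By the Poincar\'e
inequality there is $t \in (0, 1)$ with $\osc(u_\infty; 0, t) < \sigma$. The same holds for $u_j$ with large $j$. Then
\eqref{eq:OscToEnergy} and \eqref{eq:Monotone} show that the scaled energy of $u_j$ at radius $1 / j < s t$ is at most
$\varepsilon_0$, which is a contradiction.
\end{proof}

We now count the points at which energy concentrates. Part~1 of the next proof is a Gaussian version of the $L^2$-best
approximation estimate of \cite{NaberValtorta}. Part~2 uses two classical identities for the heat flow (see, e.g.,
\cite{Villani}). Their expression through conditional covariances is familiar from estimation theory
\cite{GuoShamaiVerdu} and stochastic localization \cite{Eldan}.

\begin{lemma} \label{lem:Counting}
Let $k \in \{ 0, \dots, n - 1 \}$, $0 < r \le R$, $\eta > 0$ and $U \in L^2(\R^n; \R^{m \times n})$. Let $S$ be a subset of
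a ball of radius $R$ whose points are at mutual distances at least $r$. Suppose that for all $x \in S$, all $s \in [r, R]$
and all orthonormal $v_1, \dots, v_{k+1}$,
\[
  \int_{\R^n} \frac{|U(z)(z - x)|^2}{|z - x|^n} \, dz \le \Lambda_1, \qquad
  \sum_{i=1}^{k+1} \int_{B_s(x)} |U v_i|^2 \ge \eta s^{n-2}.
\]
Then $\# S \le \exp( C_n (1 + \Lambda_1 / \eta) ) \, (R / r)^k$, where $C_n$ depends only on $n$.
\end{lemma}

\begin{proof}
We may assume $S \ne \emptyset$. Let $\mathbf{x}$ be uniformly distributed on $S$, let $\xi$ be an independent standard
Gaussian vector in $\R^n$, and put $\mathbf{y}_s = \mathbf{x} + s \xi$. Let $\mu_y$ be the conditional law of $\mathbf{x}$
given $\mathbf{y}_s = y$. Denote its mean by $\bar{x}$ and its covariance matrix by $\Gamma$. Let
$a_1 \ge \dots \ge a_n \ge 0$ be the eigenvalues of $\Gamma$, with orthonormal eigenvectors $v_i$. All these depend on $s$
and $y$; under the expectation sign they are evaluated at $y = \mathbf{y}_s$.

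\textbf{Part 1.} Since $\int (x - \bar{x}) \, d\mu_y = 0$, for every $z$ one has
\[
  a_i U(z) v_i = \int \big( (x - \bar{x}) \cdot v_i \big) \, U(z)(x - z) \, d\mu_y(x).
\]
The Cauchy-Schwarz inequality gives $a_i |U(z) v_i|^2 \le \int |U(z)(z - x)|^2 d\mu_y(x)$. Sum over $i \le k + 1$ and
integrate over $z \in B_s(x_y)$, where $x_y$ is a point of $S$ nearest to $y$. For every $x \in S$ this ball lies in
$B_{s + 2|y - x|}(x)$. Hence, for $s \in [r, R]$,
\[
  \eta s^{n-2} \, \E a_{k+1} \le n \, \E \int_{|z - \mathbf{x}| < s (1 + 2 |\xi|)} |U(z)(z - \mathbf{x})|^2 \, dz.
\]
Multiply by $s^{-n-1}$ and integrate in $s$ first. By the first assumption,
\begin{equation} \label{eq:Flat}
  \int_r^R \frac{\E a_{k+1}}{s^2} \, \frac{ds}{s} \le \frac{\Lambda_1}{\eta} \, \E (1 + 2 |\xi|)^n
  = C_n \frac{\Lambda_1}{\eta}.
\end{equation}

\textbf{Part 2.} Put $\tau = s^2$. The density $p$ of $\mathbf{y}_s$ is a finite mixture of Gaussians and solves
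$\partial_\tau p = \frac12 \Delta p$. Its entropy $H = - \int p \log p$ and Fisher information
$J = \int |\nabla p|^2 / p = - \int p \, \Delta \log p$ satisfy
\[
  H'(\tau) = \frac12 J(\tau), \qquad J'(\tau) = - \int p \, |\nabla^2 \log p|^2,
\]
where the norm is the Frobenius norm. Direct differentiation gives
$- \tau \nabla^2 \log p = \mathrm{Id} - \Gamma / \tau$. In particular, $0 \le \tau J \le n$. For $\Phi = 2 H - \tau J$ we
obtain
\[
  \tau \Phi'(\tau) = - \tau^2 J'(\tau) = \E \sum_{i=1}^n \Big( 1 - \frac{a_i}{\tau} \Big)^2
  \ge (n - k) \Big( 1 - \frac{2 \, \E a_{k+1}}{\tau} \Big).
\]
Together with \eqref{eq:Flat} this yields
\[
  H(R^2) - H(r^2) \ge (n - k) \log (R / r) - C_n (1 + \Lambda_1 / \eta).
\]
Gaussians maximize entropy for a given second moment, so $H(R^2) \le n \log R + C_n$. For $\tau = r^2$ the separation of
$S$ gives $p \le C_n r^{-n} / \# S$, so $H(r^2) \ge \log \# S + n \log r - C_n$. These three inequalities give
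$\log \# S \le k \log (R / r) + C_n (1 + \Lambda_1 / \eta)$.
\end{proof}

\begin{theorem} \label{thrm:Uniform}
One has $f_*(h) \to f_*$ as $\ell(h) \to 0$. Moreover, there are $\ell_0, C > 0$ such that for every $h \in \mathscr{H}$
with $\ell(h) \le \ell_0$ and every global minimizer $u$ of $f_h$ on $X$,
\begin{equation} \label{eq:Weak}
  \big| \{ x \in \Omega \colon |\nabla u|^2 + h'(\rho(u)) \ge t \} \big| \le C t^{-3/2} \quad \forall t > 0.
\end{equation}
If all elements of $\argmin(\mathcal{P})$ are smooth, then $\ell_0$ and $C$ can be chosen so that
$|\nabla u|^2 + h'(\rho(u)) \le C$ on $\Omega$.
\end{theorem}

\begin{proof}
\textbf{Part 1.} Let $\ell(h_j) \to 0$ and let $u_j$ minimize $f_{h_j}$. Since $h_j'$ is nondecreasing, for
$0 < t \le \delta$ one has $h_j(2t) \ge t h_j'(t) \ge t^3 \ell(h_j)^{-2} \to \infty$. As $f_{h_j}(u_j) \le f_*$, it follows
that $d_{u_j} \to 0$ in measure. By Lemma~\ref{lem:WellPosed}, a subsequence converges in $H^1$ to some
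$u_* \in \argmin(\mathcal{P})$. Along it $f_*(h_j) \to f_*$, which proves the first claim, and the energy densities
converge to $\frac12 |\nabla u_*|^2$ in $L^1$.

Suppose also that $x_j \to x \notin \sing u_*$. For a small fixed $r \le r_1$ one has
$r^{2-n} \int_{\Omega_r(x)} |\nabla u_*|^2 < \varepsilon_0$. So $\theta_j(x_j, r) \le \varepsilon_0$ for large $j$, and
$q_j(x_j)$ is bounded by Lemma~\ref{lem:SmallEnergy}.

Arguing by contradiction, we draw two conclusions. First, if all solutions of $(\mathcal{P})$ are smooth, then $q \le C$ on
$\Omega$ for small $\ell(h)$. By (R1) this also settles the case $n = 2$. Second, by (R2) there are always $\ell_0, C > 0$
and $R \in (0, r_1]$ such that $q(x) \le C$ whenever $\ell(h) \le \ell_0$ and $\dist(x, \partial \Omega) \le R$.

\textbf{Part 2.} Let $n \ge 3$ and $\ell(h) \le \ell_0$. For $0 < r \le R$ put
\[
  S_r = \{ x \in \Omega \mid \dist(x, \partial \Omega) > R, \ \theta(x, \gamma r) > \varepsilon_0 \}.
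\]
Let $U$ be $\nabla u$ extended by zero, and let $x \in S_r$. By \eqref{eq:Monotone}, the first assumption of
Lemma~\ref{lem:Counting} holds at $x$ with $\Lambda_1 = \Lambda + 2 R^{2-n} f_*$. Also $\theta(x, \gamma s) > \varepsilon_0$
for all $s \in [r, R]$. So by Lemma~\ref{lem:NoSymmetry} the second assumption holds with $k = n - 3$. Cover $\Omega$ by a
fixed number of balls of radius $R$. It follows that a maximal $r$-separated subset of $S_r$ has at most $C r^{3-n}$
points, and hence $|S_r| \le C r^3$. Outside $S_r$ one has $q \le C r^{-2}$ by Lemma~\ref{lem:SmallEnergy} and Part~1. This
proves \eqref{eq:Weak} for large $t$. For the remaining $t$ it holds because $|\Omega| < \infty$.
\end{proof}

\section{Exact penalty functions for the harmonic map problem}
\label{sect:Exact}

No single smooth penalty $h$ is exact in general. We obtain exactness by choosing $h$ according to the distribution of the
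constraint violation of a given map.

\begin{theorem} \label{thrm:Exact}
(i)~There is $c = c(\Omega, N, g)$ such that
\begin{equation} \label{eq:Main}
  f(u) + c \| d_u \|_{3,1} \ge f_* \quad \forall u \in X.
\end{equation}
Hence the $Z$-penalty function is globally exact whenever $Z \hookrightarrow L^{3,1}$, and in particular for $Z = L^p$ with
$p > 3$.

\noindent(ii)~The $L^1$-penalty function is globally exact if and only if all globally optimal solutions of
$(\mathcal{P})$ are smooth.
\end{theorem}

\begin{proof}
\textbf{Part 1.} We first prove that
\begin{equation} \label{eq:GapH}
  f_* - f_*(h) \le C \ell(h) \quad \forall h \in \mathscr{H}.
\end{equation}
For $\ell(h) > \ell_0$ this is trivial, since $f_*(h) \ge 0$. Let $\ell(h) \le \ell_0$ and let $u_h$ minimize $f_h$. If
$\rho(u_h) > t$, then $h'(\rho(u_h)) \ge h'(t)$. So by \eqref{eq:Weak},
\begin{align*}
  f_*(2h) - f_*(h) \le \int_\Omega h(\rho(u_h)) &= \int_0^{4\delta} h'(t) \, |\{ \rho(u_h) > t \}| \, dt \\
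  &\le C \int_0^{4 \delta} h'(t)^{-1/2} \, dt \le 4 C \ell(h).
\end{align*}
Apply this to $2^j h$, $j \ge 0$, and sum. Since $\ell(2^j h) = 2^{-j/2} \ell(h)$ and $f_*(2^j h) \to f_*$, we obtain
\eqref{eq:GapH}.

\textbf{Part 2.} Fix $u \in X$ and put $\mu(t) = |\{ d_u > t \}|$. The function $\mu^{-2/3}$ is nondecreasing, with values in
$[|\Omega|^{-2/3}, \infty]$. Choose smooth nondecreasing functions $\beta_j$, constant near zero and on $[\delta, \infty)$,
such that
\[
  |\Omega|^{-2/3} \le \beta_j \le \mu^{-2/3}, \qquad \beta_j \to \mu^{-2/3} \text{ a.e. on } (0, \delta).
\]
Fix a smooth nondecreasing function $\omega$ with $\omega(t) = t$ near zero and $\omega = 1$ on $[1, \infty)$. For
$j \ge 1 / \delta$ define $h_j \in \mathscr{H}$ by $h_j'(t) = \omega(j t) \beta_j(t)$. Since $\omega(j t)^{-1/2} \to 1$ in
$L^1(0, \delta)$, one has $\ell(h_j) \to \int_0^\delta \mu^{1/3}$. By \eqref{eq:GapH} and the inequality $\rho(u) \le d_u$,
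\[
  f_* \le f_{h_j}(u) + C \ell(h_j) \le f(u) + \int_0^\infty h_j' \mu \, dt + C \ell(h_j).
\]
Here $h_j' \mu \le \mu^{1/3}$. Letting $j \to \infty$ gives \eqref{eq:Main} with $c = 1 + C$.

\textbf{Part 3.} Let all solutions be smooth, and let $C$ be the constant from the last claim of
Theorem~\ref{thrm:Uniform}. Define $h_j'(t) = c \, \omega(j t)$, where $c > C$ is so large that $\ell(h_j) \le \ell_0$ for
all $j \ge 1 / \delta$. A minimizer $u_j$ of $f_{h_j}$ satisfies $h_j'(\rho(u_j)) < c$, and hence $\rho(u_j) < 1 / j$. By
Lemma~\ref{lem:WellPosed}, $f(u_j) \to f_*$. For every $u \in X$ one has
$f(u_j) \le f_{h_j}(u) \le f(u) + c \| d_u \|_1$. So the $L^1$-penalty function is globally exact.

Conversely, let the $Z$-penalty function be locally exact at $u_* \in \argmin(\mathcal{P})$. Since
$d_{u_* + t \psi} \le |t| |\psi|$, letting $t \to 0$ in $F_c(u_* + t \psi) \ge f_*$ gives
\begin{equation} \label{eq:Dual}
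  \Big| \int_\Omega \Delta u_* \cdot \psi \Big| \le c \big\| |\psi| \big\|_Z \quad
  \forall \psi \in C_c^\infty(\Omega; \R^m).
\end{equation}
For $Z = L^1$ this means that $\Delta u_* \in L^\infty$. Then $u_*$ is continuous, and by (R1) it is smooth.
\end{proof}

Next we show that the space $L^{3,1}$ cannot be enlarged.

\begin{definition}
A solution $u_* \in \argmin(\mathcal{P})$ has \textit{a defect of codimension three}, if $n \ge 3$ and the Hausdorff measure
$\mathcal{H}^{n-3}(\sing u_*)$ is positive. For $n = 3$ this simply means that $u_*$ is not smooth.
\end{definition}

\begin{lemma} \label{lem:Test}
Let $u_*$ have a defect of codimension three. There are $\kappa, C > 0$, depending on $u_*$, such that for all small $r > 0$
there exists $\psi_r \in C_c^\infty(\Omega; \R^m)$, supported within distance $r$ of $\sing u_*$, with
\[
  |\psi_r| \le 1, \quad |\nabla \psi_r| \le \frac1r, \quad |\supp \psi_r| \le C r^3, \quad
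  \int_\Omega \nabla u_* \cdot \nabla \psi_r \ge \kappa r.
\]
\end{lemma}

\begin{proof}
By (R2) and (R3), the maps $w(z) = u_*(x + r z)$ with $x \in \sing u_*$ and small $r$ are bounded in $H^1(B_1)$. We claim
that for some $\kappa_1 > 0$ each of them admits $\psi \in C_c^\infty(B_1; \R^m)$ with $|\psi| \le 1$, $|\nabla \psi| \le 1$
and $\int \nabla w \cdot \nabla \psi \ge \kappa_1$. Otherwise a sequence $w_j$ of such maps converges in $L^2$ to a map with
harmonic components. The limit is smooth, so for some $t$ and large $j$ the value $\osc(w_j; 0, t)$ is below the threshold
in (R3). This is impossible, since $w_j$ is singular at the origin.

Since $\mathcal{H}^{n-3}(\sing u_*) > 0$, there is $\kappa_2 > 0$ such that for small $r$ a maximal $2r$-separated subset of
$\sing u_*$ has at least $\kappa_2 r^{3-n}$ points. Take $\lceil \kappa_2 r^{3-n} \rceil$ of them, and add the corresponding
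functions $\psi((\cdot - x) / r)$. Their supports are disjoint, and each contributes at least $\kappa_1 r^{n-2}$ to the
integral.
\end{proof}

\begin{theorem} \label{thrm:Sharp}
Let some $u_* \in \argmin(\mathcal{P})$ have a defect of codimension three. For an r.i. space $Z$ the following are
equivalent:
\begin{enumerate}
\item the $Z$-penalty function is globally exact;
\item it is locally exact at $u_*$;
\item $Z \hookrightarrow L^{3,1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In view of Theorem~\ref{thrm:Exact}, only the implication $2 \Rightarrow 3$ needs a proof. Put $G = |\Delta u_*| \in L^1$.
Let $\phi \ge 0$ be bounded with compact support in $\Omega$. Apply \eqref{eq:Dual} to mollifications of
$\phi \, \Delta u_* / G$, defined as zero where $G = 0$. Their absolute values are dominated by averages of translates of
$\phi$, so their norms do not exceed $\| \phi \|_Z$. By dominated convergence $\int \phi G \le c \| \phi \|_Z$. By monotone
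convergence this extends to all nonnegative $\phi \in Z$.

Let $\phi^*$ and $G^*$ be the decreasing rearrangements. Taking the supremum over all functions equimeasurable with $\phi$
gives $\int \phi^* G^* \le c \| \phi \|_Z$ \cite[Chapter~2]{BennettSharpley}. By Lemma~\ref{lem:Test}, for every small $r$
the integral of $G$ over a set of measure at most $C r^3$ is at least $\kappa r$. Hence
$\int_0^\tau G^* \ge \kappa' \tau^{1/3}$ for some $\kappa' > 0$ and all $\tau \in [0, |\Omega|]$. Therefore
\[
  c \| \phi \|_Z \ge \int \phi^* G^* = \int_0^\infty \Big( \int_0^{|\{ \phi > t \}|} G^*(s) \, ds \Big) dt
  \ge \kappa' \| \phi \|_{3,1}. \qedhere
\]
\end{proof}

\begin{corollary}
Let $Z$ be an r.i. space. If $n = 2$, the $Z$-penalty function is globally exact. If $n = 3$, it is globally exact if and
only if all globally optimal solutions are smooth or $Z \hookrightarrow L^{3,1}$.
\end{corollary}

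\begin{example} \label{ex:Hedgehog}
Let $N = S^2$, let $\Omega$ be the unit ball of $\R^3$, and let $g(x) = x$. The map $x / |x|$ is feasible, and no feasible map
is continuous on $\overline{\Omega}$. So the $L^p$-penalty function is exact if and only if $p > 3$.

For $n \ge 4$ let $\Omega \cong B^3 \times S^{n-3}$ be a tubular neighbourhood of a round sphere $S^{n-3} \subset \R^n$, and
let $g$ be the projection onto $S^2 = \partial B^3$. The problem is again feasible, and every solution is singular somewhere
on each fibre $B^3 \times \{ z \}$. Thus its singular set projects onto $S^{n-3}$, and it has a defect of codimension three.
So Theorem~\ref{thrm:Exact}(i) is optimal in every dimension $n \ge 3$.
\end{example}

\begin{remark}
One case is not classified above: $n \ge 4$, some solution is singular, and none has a defect of codimension three. There
$L^{3,1}$ is exact and $L^1$ is not, but we do not determine the threshold between them.
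\end{remark}

\section{Global saddle points of the augmented Lagrangian for the harmonic map problem}
\label{sect:Saddle}

Following the splitting approach of \cite{FortinGlowinski,GlowinskiLeTallec}, let $V$ be the set of measurable maps
$\Omega \to N$, and write $(\mathcal{P})$ as the minimization of $f(u)$ over $X \times V$ subject to $u - v = 0$. The
Hestenes-Powell-Rockafellar augmented Lagrangian of this problem and its dual function are
\[
  \mathscr{L}(u, v, \lambda, c) = f(u) + \langle \lambda, u - v \rangle + \frac{c}{2} \| u - v \|^2, \qquad
  \Theta(\lambda, c) = \inf_{X \times V} \mathscr{L}(\cdot, \cdot, \lambda, c).
\]
In this section $\lambda \in L^2(\Omega; \R^m)$, and $\langle \cdot, \cdot \rangle$ and $\| \cdot \|$ refer to $L^2$.

\begin{definition}
(i)~A triple $(u_*, v_*, \lambda_*) \in X \times V \times L^2$ is \textit{a global saddle point}, if for all large $c$
\[
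  \sup_\lambda \mathscr{L}(u_*, v_*, \lambda, c) \le \mathscr{L}(u_*, v_*, \lambda_*, c) \le \Theta(\lambda_*, c).
\]
(ii)~A smooth solution $u_*$ is \textit{nondegenerate}, if the second variation
\[
  \mathcal{J}(w) = \int_\Omega \big( |\nabla w|^2 - \Delta u_* \cdot A_{u_*}(w, w) \big)
\]
is positive for all nonzero $w \in H_0^1(\Omega; \R^m)$ that are \textit{tangent}, that is, $w(x) \in T_{u_*(x)} N$ a.e.
\end{definition}

The first inequality in (i) is equivalent to $v_* = u_*$. Moreover, $\mathscr{L}(u, u, \lambda, c) = f(u)$ for $u \in M$.
Hence a global saddle point exists if and only if $\Theta(\lambda_*, c) = f_*$ for some $\lambda_*$ and $c$.

\begin{theorem} \label{thrm:Saddle}
The augmented Lagrangian $\mathscr{L}$ has a global saddle point if and only if the problem $(\mathcal{P})$ has a unique
globally optimal solution $u_*$ and this solution is smooth and nondegenerate. In this case the saddle point is
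$(u_*, u_*, \Delta u_*)$.
\end{theorem}

\begin{proof}
If $u_* \in \argmin(\mathcal{P})$ and $\lambda_* = \Delta u_* \in L^2$, then integration by parts gives
\begin{equation} \label{eq:Expansion}
  \mathscr{L}(u, v, \lambda_*, c) - f_* = \frac12 \| \nabla (u - u_*) \|^2 - \langle \lambda_*, v - u_* \rangle
  + \frac{c}{2} \| u - v \|^2.
\end{equation}

\textbf{Necessity.} Let $\Theta(\lambda_*, c) = f_*$ and take any $u_* \in \argmin(\mathcal{P})$. Then $(u_*, u_*)$
minimizes $\mathscr{L}(\cdot, \cdot, \lambda_*, c)$. Varying $u$ gives $\Delta u_* = \lambda_*$. This Dirichlet problem has
only one solution, so $u_*$ is unique.

Next keep $u = u_*$, and let $v$ equal a constant on a measurable set and $u_*$ elsewhere. Using a countable dense set of
constants we get, for a.e. $x$,
\[
  \lambda_*(x) \cdot (y - u_*(x)) \le \frac{c}{2} |y - u_*(x)|^2 \quad \forall y \in N.
\]
Let $y$ tend to $u_*(x)$ along a geodesic. Since $\lambda_*$ is normal, $\lambda_* \cdot A_{u_*}(\xi, \xi) \le c |\xi|^2$ for
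all tangent vectors $\xi$. Take $\xi = \partial_i u_*$, sum over $i$ and use (R1). This gives
\[
  |\Delta u_*|^2 \le c |\nabla u_*|^2 \quad \text{a.e.}
\]
Thus $\nabla u_* \in L^p$ implies $u_* \in W^{2,p}$ for $2 \le p < \infty$. After finitely many applications of the Sobolev
embedding $u_*$ is continuous, and hence smooth.

Finally, let $w \in H_0^1$ be tangent and $\tilde{w} \in H_0^1$ be arbitrary. Put $u = u_* + t \tilde{w}$ and
$v = \exp_{u_*}(t w)$ in \eqref{eq:Expansion}, divide by $t^2 / 2$, and let $t \to 0$. By dominated convergence,
\[
  \| \nabla \tilde{w} \|^2 - \int_\Omega \lambda_* \cdot A_{u_*}(w, w) + c \| \tilde{w} - w \|^2 \ge 0.
\]
If $\mathcal{J}(w) \le 0$, then $\tilde{w} = w$ minimizes the left-hand side. Its Euler equation is $\Delta w = 0$, so
$w = 0$. Thus $u_*$ is nondegenerate.

\textbf{Sufficiency.} Put $\lambda_* = \Delta u_*$. Suppose that for each $j \in \mathbb{N}$ there is
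$(u_j, v_j) \in X \times V$ with $\mathscr{L}(u_j, v_j, \lambda_*, j) < f_*$. By \eqref{eq:Expansion},
$t_j = \| v_j - u_* \| > 0$. Put $w_j = (u_j - u_*) / t_j$ and $z_j = (v_j - u_*) / t_j$. As $\lambda_*$ is bounded and
normal, $|\lambda_* \cdot (v_j - u_*)| \le C |v_j - u_*|^2$. So
\begin{equation} \label{eq:Normalized}
  \frac12 \| \nabla w_j \|^2 + \frac{j}{2} \| w_j - z_j \|^2 < t_j^{-2} \langle \lambda_*, v_j - u_* \rangle \le C.
\end{equation}
Along a subsequence $w_j \rightharpoonup w$ in $H_0^1$, $z_j \to w$ in $L^2$ and a.e., and $t_j \to t < \infty$. In
particular, $\| w \| = 1$.

If $t > 0$, then $u_* + t w = \lim v_j$ is feasible. By \eqref{eq:Normalized},
$\frac12 \| \nabla (t w) \|^2 \le \langle \lambda_*, t w \rangle$, that is, $f(u_* + t w) \le f_*$. This contradicts
uniqueness.

Let $t = 0$. For $y, y_0 \in N$, the normal part of $y - y_0$ at $y_0$ equals
$\frac12 A_{y_0}(\xi, \xi) + O(|y - y_0|^3)$, where $\xi$ is the tangential part. Hence $w$ is tangent, and
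$t_j^{-2} \lambda_* \cdot (v_j - u_*) \to \frac12 \lambda_* \cdot A_{u_*}(w, w)$ a.e. These functions are dominated by
$C |z_j|^2$, which converges in $L^1$. So \eqref{eq:Normalized} gives $\mathcal{J}(w) \le 0$, contradicting nondegeneracy.
\end{proof}

In the presence of defects there is thus no global saddle point. Our last result shows that for defects of codimension
three no choice of the multiplier even improves the order of the error of the quadratic penalty method.

\begin{theorem} \label{thrm:Gap}
There is $C > 0$ such that $f_* - \Theta(0, c) \le C c^{-1/2}$ for all $c > 0$. If some $u_* \in \argmin(\mathcal{P})$ has a
defect of codimension three, then there is $\kappa_0 > 0$ such that for all large $c$
\[
  \kappa_0 c^{-1/2} \le f_* - \sup_{\lambda \in L^2} \Theta(\lambda, c) \le C c^{-1/2}.
\]
\end{theorem}

\begin{proof}
\textbf{Part 1.} Let $\mu(t) = |\{ d_u > t \}|$. Since $d_u \le 1$, H\"older's inequality gives
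\[
  \| d_u \|_{3,1} \le \Big( \int_0^1 t \mu \, dt \Big)^{1/3} \Big( \int_0^1 t^{-1/2} dt \Big)^{2/3} \le C \| d_u \|^{2/3}.
\]
By \eqref{eq:Main}, $\mathscr{L}(u, v, 0, c) - f_* \ge \frac{c}{2} \| d_u \|^2 - C \| d_u \|^{2/3} \ge - C c^{-1/2}$.

\textbf{Part 2.} The idea is that one multiplier cannot fit both $u_*$ and a small translate of it. Put $r = c^{-1/2}$ and
take $\psi_r$ from Lemma~\ref{lem:Test}. Fix $\chi \in C_c^\infty(\Omega)$ equal to $1$ near $\sing u_*$. For small
$a \in \R^n$ the map $u_a(x) = u_*(x + \chi(x) a)$ is feasible. A change of variables shows that $f(u_a)$ is smooth in $a$.
It is minimal at $a = 0$, so $f(u_a) \le f_* + C |a|^2$.

Put $I(a) = \int \nabla u_a \cdot \nabla \psi_r$, so that $I(0) \ge \kappa r$. Let $K \ge 1$. If $K r$ is small and
$|a| \le K r$, then $u_a = u_*(\cdot + a)$ near $\supp \psi_r$. By (R3), the mean of $|\nabla u_*|$ over $B_{Kr}(z)$ is at
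most $C / (K r)$ for $z \in \supp \psi_r$. So the mean of $|I(a)|$ over $|a| \le K r$ is at most
\[
  \frac1r \, |\supp \psi_r| \, \frac{C}{K r} \le \frac{C r}{K}.
\]
Fix $K$ so large that this is at most $\kappa r / 2$. Then $I(0) - I(a) \ge \kappa r / 2$ for some $a$ with $|a| \le K r$.
Consequently, for every $\lambda \in L^2$ there is $b \in \{ 0, a \}$ with
$|I(b) + \langle \lambda, \psi_r \rangle| \ge \kappa r / 4$. Also $\| \nabla \psi_r \|^2 + c \| \psi_r \|^2 \le C r$. For
$t$ of the appropriate sign we get
\[
  \Theta(\lambda, c) \le \mathscr{L}(u_b + t \psi_r, u_b, \lambda, c)
  \le f_* + C K^2 r^2 - \frac{\kappa}{4} |t| r + C t^2 r.
\]
Take $|t| = \kappa / (8 C)$. For small $r$ the right-hand side is at most $f_* - \kappa_0 r$, with $\kappa_0 > 0$ independent
of $\lambda$.
\end{proof}

\begin{remark}
The problems in Example~\ref{ex:Hedgehog} are well-posed, have zero duality gap in the limit $c \to \infty$, and admit
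globally exact $L^p$-penalty functions for $p > 3$. Nevertheless $\mathscr{L}$ has no global saddle point for them, and its
duality gap is positive for every $c$.
\end{remark}

\end{document}
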